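# Selfish tasks, fair servers: Throughput and heavy-traffic analysis of equilibria for affinity scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

In affinity scheduling, the processing rate of a task depends on both the task and the server. Throughput-optimal algorithms such as GB-PANDAS rely on a scheduler that may send a task to a server where it finishes later. We show that stability needs no such scheduler when the servers use processor sharing. Let tasks arrive in bounded i.i.d. batches for $H$ slots, each choosing a server to minimize its own completion time given the choices of the others. Everywhere inside the capacity region, every equilibrium has a mean completion time bounded uniformly in $H$, whatever the tasks know beyond their types. Service times are at least one slot and may have any distribution with finite variance. With $M$ first-come-first-served or priority servers, equilibria can instead be unstable at load $6/(M-1)$.

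We then consider infinitesimal tasks, with finitely many deterministic sizes, that foresee their completion times up to a vanishing relative error. Under complete resource pooling and at load $1-\epsilon$, every equilibrium has a mean workload within an additive $O(\log(1/\epsilon))$ of the minimum. To first order, the cluster holds as many tasks as a single pooled processor-sharing queue.

**Keywords:** Affinity scheduling, data locality, processor sharing, selfish routing, heavy traffic.

## 1 Introduction

A task whose fast servers are busy may gain by moving to a slow one, but the move uses capacity that later tasks will need. Algorithms for affinity scheduling settle this conflict centrally. The GB-PANDAS algorithm of Yekkehkhany, Hojjati and Hajiesmaili [1] routes a task to the server that minimizes the product of the server's workload and the task's mean service time. It is throughput optimal for any number of locality levels. However, its scheduler must know the service rates, and the tasks must obey it.

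This paper asks whether the conflict is inherent in the problem. We let each task choose its server on arrival, with no payments, migration or artificial delays. The answer depends on how a server divides its time.

- **Processor sharing loses no capacity (Theorem 1).** In the finite-horizon game, the mean completion time of every equilibrium is bounded uniformly in the horizon, throughout the capacity region. This covers Nash, Bayes–Nash and coarse correlated equilibria. Service times need a finite variance, or only a finite mean if tasks are infinitesimal.
- **Equilibria pool the servers (Theorem 2).** For infinitesimal tasks with deterministic sizes and accurate forecasts, every equilibrium asymptotically minimizes the workload under complete resource pooling. We also obtain its exact first-order mean queue length.
- **The scheduling rule matters (Proposition 3).** Under first-come-first-served (FCFS) scheduling, or the priority rule of GB-PANDAS, selfish routing can be unstable at an $O(1/M)$ fraction of capacity.

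Under processor sharing, a task's delay is its size times an average of the queue length during its stay. This has the product form of the GB-PANDAS index. Yet the queue length is not the workload, and its future depends on later choices, so the quadratic Lyapunov argument of [1] does not apply. We use an inequality valid for *every* queue-length path: a small task arriving at a uniformly random time has a mean slowdown of at most the time-average queue length, plus a constant. In heavy traffic, the same idea yields a Lyapunov function of the recent past.

### 1.1 Application to Scheduling with Data Locality

In the MapReduce model of [1], the type of a task is the set of servers storing its data. A server at locality level $n$ processes it at rate $\alpha_n$, where $\alpha_1>\dots>\alpha_N$. Our model includes any such hierarchy and any pattern of hot spots. Infinitesimal tasks represent jobs split into many small map tasks.

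Fairness and locality are usually treated as competing goals. Our results show that one kind of fairness, equal sharing within a server, makes tasks respect locality well enough to preserve the whole capacity region.

Section 2 gives the model and Section 3 defines the equilibria. Sections 4 and 5 treat throughput and heavy traffic, and Section 6 considers other scheduling rules. Section 7 reviews earlier work and Section 8 concludes. The lemmas are proved in the appendix.

## 2 System Model

The set of servers is $\mathcal M=\{1,\dots,M\}$. Tasks arrive at times $t=1,2,\dots$ and are served in continuous time. The system starts empty, and sample paths are right-continuous.

**Task Type:** Task $j$ has an arrival time $t_j$ and a type $i(j)$ in a finite set $\mathcal L$.

**Service Process:** The *size* $S_{jm}\ge1$ is the time server $m$ needs to process task $j$ alone. Given the arrivals, the vectors $(S_{j1},\dots,S_{jM})$ are independent, with laws determined by the types. The mean size of type $i$ on server $m$ is $p_{im}<\infty$.

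**Arrival Process:** An amount $A_i(t)$ of type $i$ arrives at time $t$. The vectors $A(t)$ are i.i.d., with $\mathbb EA_i(t)=\lambda_i>0$ and $\sum_iA_i(t)\le C_A$, where $C_A\ge1$. We write $A_i(s,t]$ for the amount arriving in $(s,t]$.

**Granularity:** With *indivisible* tasks, $A_i(t)$ is an integer and each task has mass one. With *infinitesimal* tasks, $A_i(t)$ is the mass of a continuum of tasks whose sizes have exactly the law of type $i$. Sums over tasks are then integrals.

### 2.1 The Capacity Region

A decomposition of $\lambda$ is a matrix $\lambda_{im}\ge0$ with $\sum_m\lambda_{im}=\lambda_i$. The load is
$$\rho=\min_{(\lambda_{im})}\ \max_{m}\ \sum_i\lambda_{im}p_{im},$$
and the capacity region is $\Lambda=\{\lambda:\rho<1\}$, as in [1]. If $\rho>1$, no policy that distinguishes arriving tasks only by type is stable. When $S_{jm}=X_j\,p_{i(j)m}$ for a random task length $X_j$, knowing the sizes does not enlarge this region.

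## 3 Selfish Routing with Processor Sharing

Let $Q_m(t)$ be the mass of tasks at server $m$, and put $Q=\sum_mQ_m$ and $h_m=\max\{Q_m,1\}$.

- **Scheduling (Processor Sharing):** Server $m$ processes each of its tasks at rate $1/h_m(t)$. For indivisible tasks, this is ordinary processor sharing.
- **Routing (Selfish Routing):** Each task selects a server on arrival and stays there. Its cost is its completion time $T_j$, measured from its arrival.

### 3.1 Queue Dynamics

Put $Q_m(t)=0$ for all real $t<1$. The *clock* of server $m$ is $v_m(t)=\int_0^t ds/h_m(s)$. Define $R_m(t,x)$ by
$$v_m\big(t+R_m(t,x)\big)-v_m(t)=x .$$
A task that chooses server $m$ has $T_j=R_m(t_j,S_{jm})$. This is finite because $h_m(t)\le1+C_At$ for $t\ge0$.

### 3.2 Equilibria

An *assignment* is any random map from tasks to servers. It may depend on all arrivals and sizes, including future ones. Let $T_j^m$ be the completion time that task $j$ would have on server $m$ if all other choices stayed the same. For infinitesimal tasks, $T_j^m=R_m(t_j,S_{jm})$. An indivisible task also changes the queue that it joins.

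In the *$H$-slot game*, arrivals stop after time $H$ and all tasks run to completion. The regret of an assignment is
$$\mathrm{Reg}=\sum_{i}\max_m\ \mathbb E\sum_{j:\,i(j)=i}\big(T_j-T_j^m\big).$$
We call the assignment an *equilibrium* if $\mathrm{Reg}\le0$. This holds whenever no task gains in expectation by committing to a fixed server. It therefore includes all Nash, Bayes–Nash and coarse correlated equilibria in which tasks know at least their own types. For indivisible tasks, a mixed Nash equilibrium exists for every realization of arrivals and sizes.

For infinitesimal tasks we also consider arrivals that never stop. Let $R_j^*=\min_mR_m(t_j,S_{jm})$, and let $\psi\ge0$ be nondecreasing with $\psi(x)/x\to0$ as $x\to\infty$. An assignment is a *$\psi$-equilibrium* if every task satisfies
$$T_j\le R_j^*+\psi(R_j^*).$$
When $\psi=0$, we call it a *dynamic equilibrium*.

**Lemma 1.** For infinitesimal tasks with deterministic sizes $S_{jm}=p_{i(j)m}$, a dynamic equilibrium exists.

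## 4 Throughput Optimality

**Theorem 1.** Let $\rho<1$. If tasks are indivisible, assume that the sizes have finite second moments. There is a constant $C$, depending only on the laws of the arrivals and sizes, with the following properties.

(a) For every $H$, every assignment in the $H$-slot game satisfies
$$\mathbb E\sum_jT_j\le CH+\frac{2}{1-\rho}\,\mathrm{Reg}.$$
In particular, the mean completion time is bounded uniformly over all horizons and all equilibria.

(b) For infinitesimal tasks and arrivals that never stop, every dynamic equilibrium satisfies $\frac1H\,\mathbb E\int_0^HQ(t)\,dt\le C$ for all $H=1,2,\dots$

**Proof:** We compare the assignment with an optimal static split of the arrivals. The queue lengths may depend on the arrivals in any way, so we need estimates that hold for all paths at once.

Fix an integer $q\ge1$. For a bounded integrable function $g\ge0$ on $\mathbb R$, define $R^g$ and $G_x$ by
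$$\int_t^{t+R^g(t,x)}\frac{ds}{g(s)+q}=x,\qquad R^g(t,x)=x\big(q+G_x(t)\big),$$
and put $G_*=\sup_{x>0}G_x$.

**Lemma 2.** For every $x>0$ and every set $\Gamma\subset\mathbb R$ of finite measure,
$$\int G_x\,dt\le\int g\,dt,\qquad \int_\Gamma G_*\,dt\le3\int g\,dt+q|\Gamma| .$$

The constant one in the first inequality is the reason no capacity is lost. The next lemma passes from uniform to random arrival times.

**Lemma 3.** Let $\nu_1,\nu_2,\dots$ be i.i.d. random measures on $[1,\infty)$ with mass at most $C_A$ and $\mathbb E\int x\,\nu_1(dx)<\omega$. There are random variables $Z_H$ with $\mathbb EZ_H=O(H)$ such that, simultaneously for all bounded integrable $g\ge0$,
$$\sum_{t=1}^H\int R^g(t,x)\,\nu_t(dx)\le\omega\int g\,dt+Z_H .$$

The last lemma controls the congestion that an indivisible task creates for itself.

**Lemma 4.** Let a processor-sharing server receive finitely many indivisible tasks of sizes at least one, and let $g$ be its queue length. If one more task, of size $p\ge1$, is added at time $t$, its completion time is at most $R^g(t,\,p+9p^2/q)$.

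Take an optimal decomposition and put $f_{im}=\lambda_{im}/\lambda_i$. Let $x_{jm}=S_{jm}+9S_{jm}^2/q$ for indivisible tasks, and $x_{jm}=S_{jm}$ for infinitesimal tasks. Then
$$T_j^m\le R^{Q_m}(t_j,x_{jm}).\tag{1}$$
If $j$ is infinitesimal or already uses server $m$, this follows from $h_m\le Q_m+q$. Otherwise it is Lemma 4.

For server $m$, let $\nu_t$ place weight $f_{i(j)m}$ at $x_{jm}$ for each task $j$ arriving at time $t$. For large $q$, the expected first moment of $\nu_t$ is less than $\omega=(1+\rho)/2$, for every $m$.

Let $F=\sum_jT_j=\sum_m\int Q_m\,dt$. Its mean is finite, since $T_j\le C_AH\max_mS_{jm}$. The definition of regret, inequality (1) and Lemma 3 give
$$\mathbb EF\le\mathrm{Reg}+\sum_m\mathbb E\sum_jf_{i(j)m}T_j^m\le\mathrm{Reg}+\omega\,\mathbb EF+O(H).$$
Rearranging proves (a).

For (b), let $g_m=Q_m\mathbf 1_{[0,H]}$. Every task with $t_j\le H$ satisfies, for every $m$,
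$$\min\{T_j,H-t_j\}\le\min\{R_m(t_j,S_{jm}),H-t_j\}\le R^{g_m}(t_j,S_{jm}).$$
The left side sums to $\int_0^HQ\,dt$. Averaging over $m$ with the weights $f_{i(j)m}$ and applying Lemma 3 gives $(1-\omega)\,\mathbb E\int_0^HQ\,dt=O(H)$. ∎

**Remark.** Part (b) can fail if tasks do not know their own sizes. Take two servers and two types, each arriving with a small mass $a$ per slot. On server $i$, type $i$ has size one plus a log-normal variable. On the other server it has size $2/a$. The load is $O(a)$.

If all tasks use their slow server, then $h_m(t)\ge ct$ for some $c>0$, so $R_m(t,x)\ge t(e^{cx}-1)$. The expected completion time on the fast server is then infinite, and no task wants to move. By part (a), such unstable equilibria disappear when the horizon is finite.

## 5 Heavy-Traffic Workload Optimality

In this section tasks are infinitesimal and $S_{jm}=p_{i(j)m}$. We fix a positive vector $\lambda$ of load one, and consider systems with $\mathbb EA(t)=(1-\epsilon)\lambda$ and a common bound $C_A$.

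**Complete Resource Pooling:** We assume that there are weights $\pi_m>0$ summing to one, and a decomposition of $\lambda$, with the following properties. Write $y_i=\min_m\pi_mp_{im}$, and call $(i,m)$ *efficient* if $\pi_mp_{im}=y_i$.

- Every server is fully loaded: $\sum_i\lambda_{im}p_{im}=1$.
- The pairs with $\lambda_{im}>0$ are efficient and form a connected graph on $\mathcal L\cup\mathcal M$.

This is the usual pooling condition, without uniqueness of the decomposition [2, 4, 6]. It gives $\sum_i\lambda_iy_i=1$. We put $\beta=\sum_i\lambda_iy_i^2$.

Let $W_m(t)$ be the remaining work at server $m$. The *workload* is $Y=\sum_m\pi_mW_m$. With $X(s,t]=\sum_iy_iA_i(s,t]-(t-s)$, we have
$$Y(t)-Y(s)=X(s,t]+U(s,t].\tag{2}$$
The nonnegative measure $U$ records wasted capacity. It has density $\sum_m\pi_m(1-Q_m)^+$, and an atom of $\pi_mp_{im}-y_i$ per unit mass of type $i$ sent to server $m$.

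Let $Y^*(t)=\sup_{0\le s\le t}X(s,t]$. This is the workload of one unit-speed server on which type $i$ has size $y_i$. Every routing and scheduling policy satisfies (2) with some $U\ge0$, and hence has $Y\ge Y^*$.

**Theorem 2.** Under the assumptions of this section, fix $\psi$. As $\epsilon\downarrow0$, the following hold uniformly over all $\psi$-equilibria.

(a) $\ \sup_t\mathbb E\,[Y(t)-Y^*(t)]=O(\log(1/\epsilon))$.

(b) $\ \sup_t\mathbb E\,\big|Q_m(t)-2\pi_mY^*(t)/\beta\big|=o(1/\epsilon)$ for every server $m$.

(c) If $\operatorname{Var}\big(\sum_iy_iA_i(1)\big)\to\sigma^2$, then $\limsup_{t\to\infty}\big|\epsilon\,\mathbb EQ(t)-\sigma^2/\beta\big|\to0$.

The relation $Q\approx2Y^*/\beta$ is that of a single processor-sharing queue [18]. If the arrival counts are uncorrelated with variances equal to their means, then $\sigma^2=\beta$. The whole cluster then holds $(1+o(1))/(1-\rho)$ tasks on average, regardless of the number of servers and their rates.

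The theorem does not say that delay is minimal. Every policy has $Q\ge Y^*/\max_iy_i$, and $\beta\ge\min_iy_i$. So for $\sigma>0$, the equilibrium delay is asymptotically within a factor $2\max p_{im}/\min p_{im}$ of the optimum.

**Proof:** Let $h_m(t;w)$ be the value of $h_m$ at the time when the clock of server $m$ showed $v_m(t)-w$. Define
$$B_m(t,x)=\int_0^xh_m(t;w)\,dw,\qquad b_i(t)=\min_mB_m(t,p_{im}).$$
Thus $B_m(t,x)$ is the real time taken by the last $x$ units of that clock. Our Lyapunov function and its dissipation are
$$\Psi(t)=\frac12\sum_{i,m}\lambda_{im}\int_0^{p_{im}}(p_{im}-w)\,h_m(t;w)^2\,dw,$$
$$D(t)=\sum_{i,m}\lambda_{im}\left[\big(B_m(t,p_{im})-b_i(t)\big)+\int_0^{p_{im}}\frac{\big(h_m(t)-h_m(t;w)\big)^2}{2h_m(t)}\,dw\right].$$
Both terms in the bracket are nonnegative. The first measures imbalance between servers, and the second measures variation over time.

**Lemma 5.** For every assignment, $\Psi$ is locally Lipschitz and
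$$\Psi'(t)=\sum_mh_m(t)-\sum_i\lambda_ib_i(t)-D(t)\quad\text{for almost every }t.$$
Moreover, $Q_m(t)\le4C_A+\sqrt{32C_A\Psi(t)}$.

Call $(t_0,r)$ *$K$-regular* if $|A_i(s,t]-\lambda_i(t-s)|\le r/K^2$ for all $i$ and all $0\le s\le t$ within distance $Kr$ of $t_0$. The main step is the following deterministic statement.

**Lemma 6.** For every $\delta\in(0,1)$ there are $K$ and $r_0$ such that the following holds in every $\psi$-equilibrium. If $(t_0,r)$ is $K$-regular and $r\ge\max\{r_0,Y(t_0)\}$, then
$$\big|Q_m(t)-2\pi_mY(t_0)/\beta\big|\le\delta r\qquad\text{for all }m\text{ and all }t\in[t_0,\,t_0+r/\delta].$$

Given $K$ and $r_0$, let $\Xi(t)$ be the supremum of $r_0$ and all $r$ for which $(t,r)$ is not $K$-regular.

**Lemma 7.** There are $c,C,\epsilon_0>0$, depending on $K$ and $r_0$, such that $\mathbb P\big(\sup_{s\in[t,t+1]}\Xi(s)>x\big)\le Ce^{-cx}$ for all $t,x\ge0$ and $\epsilon\le\epsilon_0$.

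To prove (a), fix a small $\delta$, and enlarge $r_0$ as needed below. Suppose that $Y(s)>\Xi(s)$. Lemma 6 with $r=Y(s)$ gives $Q_m(s)\ge1$ and
$$\big|R_m(s,p_{im})-2r\pi_mp_{im}/\beta\big|\le\delta rp_{im}.$$
An inefficient choice therefore costs at least a fixed multiple of $r$ more than an efficient one. For large $r_0$, this exceeds the tolerance $\psi$. Hence $U$ is carried by the times at which $Y(s)\le\Xi(s)$.

Time zero is one of these times. In (2), let $s$ run through such times up to their supremum in $[0,t]$. This gives
$$Y(t)\le\sup_{0\le s\le t}\big(\Xi(s)+X(s,t]\big).\tag{3}$$

For $s\ge t-\epsilon^{-3}$, we have $X(s,t]\le Y^*(t)$. By Lemma 7, the supremum of $\Xi(s)$ over this range has mean $O(\log(1/\epsilon))$.

For earlier $s$, group the terms by $n=\lfloor t-s\rfloor$ and use
$$\Xi(s)+X(s,t]\le(\Xi(s)-\epsilon n/2)^++(X(s,t]+\epsilon n/2)^+ .$$
The process $X$ has bounded increments and drift $-\epsilon$. By Lemma 7 and Hoeffding's inequality, the supremum over group $n$ has mean at most $Ce^{-c\epsilon n}+Cne^{-c\epsilon^2n}$. The sum over $n\ge\lfloor\epsilon^{-3}\rfloor$ tends to zero. Thus (3) proves (a).

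We next recall Kingman's estimate [20]. Up to a bounded term, $Y^*$ follows the Lindley recursion with increments $\zeta=\sum_iy_iA_i-1$. The mean of this recursion increases to $(\mathbb E\zeta^2-\mathbb EI^2)/(2\epsilon)$, where the stationary unused service $I$ lies in $[0,1]$ and has mean $\epsilon$. Hence $\sup_t\mathbb EY^*(t)=O(1/\epsilon)$. In the setting of (c), $\epsilon\,\mathbb EY^*(t)$ approaches $\sigma^2/2$ as $t\to\infty$ and then $\epsilon\downarrow0$.

Finally, take any $\delta$ and apply Lemma 6 with $r=Y(t)+\Xi(t)+1$. For small $\epsilon$,
$$\mathbb E\big|Q_m(t)-2\pi_mY(t)/\beta\big|\le\delta\,\mathbb EY(t)+C_\delta .$$
Since $\delta$ is arbitrary, this and (a) prove (b). Summing over $m$ proves (c). ∎

## 6 Comparison with FCFS and Priority Scheduling

GB-PANDAS serves the tasks at a server in order of increasing mean size, without preemption. Neither this rule nor FCFS can replace processor sharing in Theorem 1.

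**Proposition 3.** Let $M\ge8$. For each of these two rules there is a system with two types of indivisible tasks, three deterministic sizes and load $\rho\le6/(M-1)$, whose $H$-slot game has a pure Nash equilibrium with $\mathbb E\sum_jT_j=\Omega(H^2)$.

**Proof:** Let $k=3M^2$. In each case it suffices to show that $\mathbb EQ(t)$ grows linearly for $t\le H$.

*FCFS.* At most one task arrives per slot. With probability $1/M$ it has type $a$, of size $1$ on server 1 and $k$ elsewhere. With probability $1/M^2$ it has type $b$, of size $k$ on server 1 and $2k$ elsewhere. Sending $a$ to server 1 and spreading $b$ over the other servers gives $\rho\le6/(M-1)$.

Later tasks do not delay earlier ones, so minimizing $W_m+p_{im}$ on arrival is a Nash equilibrium. If $W_1-\min_{m>1}W_m<k$, a task of type $b$ chooses server 1. Otherwise a task of type $a$ avoids server 1. In either case, $W_1+M^{-1}\sum_{m>1}W_m$ gains at least 3 per slot in expectation and loses less than 2.

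*Priority.* Each slot brings one task of type $a$, of size $1$ on server 1 and $2$ elsewhere. With probability $1/M$ it also brings one of type $b$, of size $2$ on server 1 and $k$ elsewhere. Sending $b$ to server 1 and spreading $a$ over the other servers gives $\rho\le2/(M-1)$.

Let every task of type $a$ use server 1, where it has the least possible completion time. Let the tasks of type $b$, which are served in arrival order among themselves, choose best responses in that order. This is a Nash equilibrium. By an integer time $t\le H$, server 1 has completed no task of type $b$, and the others have completed at most $t/(3M)$. On average, $t/M$ have arrived. ∎

## 7 Related Work

Earlier work falls into two groups. The first assumes a central scheduler. Harrison and López [6] formulated resource pooling for parallel servers, and Stolyar [2] proved that MinDrift routing minimizes workload in heavy traffic. Weighted-workload routing was studied for three locality levels in [3], for any number of levels in [1], and with unknown rates in [5]. Xu [4] obtained its steady-state heavy-traffic limit. Theorem 2 uses the workload criterion of [2], but the routing is chosen by the tasks.

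The second group studies selfish users. When queues are unobserved and routing is static, delays have closed forms and the price of anarchy is well understood [7, 8]. These formulas do not apply to choices that depend on time or state. Altman and Shimkin [9] analyzed the decision to join one observable processor-sharing queue.

For unrelated machines, Cole et al. [10] proved a price of anarchy of $2.5$ for equal sharing when all tasks are present at the start. Their analysis also uses the Cauchy–Schwarz inequality. Bhattacharya et al. [11] allowed release dates, but measured completion times from time zero, so their bounds do not imply stability. SelfishMigrate [12] achieves competitive flow time with slightly faster machines, using migration and utilities designed by the scheduler.

The closest stability results concern other games. Gaitonde and Tardos [13] showed that competing no-regret queues are stable given more than twice the capacity needed centrally, and that the factor two is tight in their model. Cominetti, Correa and Olver [14] bounded equilibrium queues in single-commodity FCFS fluid networks with constant inflow. To our knowledge, full-capacity stability of all equilibria, and their heavy-traffic pooling, have not been shown before for dynamic selfish routing on unrelated processor-sharing servers.

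Several of our tools are standard. The clock is the virtual time of fair queueing [16]. Comparing with fixed deviations, so that a bound covers coarse correlated equilibria, follows Roughgarden [15]. Deriving state-space collapse from fluid-scale windows follows Bramson [17], and Gromoll [18] did this for one processor-sharing server.

## 8 Conclusion and Future Work

Under processor sharing, finite-horizon equilibria of affinity scheduling use the whole capacity region. For infinitesimal tasks with deterministic sizes and accurate forecasts, equilibria also minimize the heavy-traffic workload under resource pooling.

Three questions remain open here. For indivisible tasks, we evaluate a deviation with the other choices held fixed, which excludes equilibria in which later tasks react to it. Theorem 2 applies to an assignment of indivisible tasks that meets the $\psi$-condition, but we prove existence only for infinitesimal tasks. Finally, we do not determine the stability region of the myopic rule that minimizes $(Q_m+1)p_{im}$ with no forecast.

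## A Appendix

### A.1 Proof of Lemma 1

Fix the arrivals, and let $f_{im}(t)$ be the fraction of type $i$ sent to server $m$ at time $t$. Between arrival instants, $Q_m$ is a step function of the clock, and real time is the integral of $\max\{Q_m,1\}$ with respect to the clock. By induction over slots, the clocks and their inverses depend continuously on the fractions and the arrivals.

Since $1\le h_m(t)\le1+C_At$, each $R_m(t,p_{im})$ is bounded uniformly in $f$ and is a continuous function of finitely many coordinates. The best-response correspondence on the product of simplices therefore has a closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which is a dynamic equilibrium. The set of fixed points is compact and has a closed graph as a function of the arrivals, so it has a measurable selection. ∎

### A.2 Proof of Lemma 2

Change variables to $u(t)=\int_0^tds/(g(s)+q)$, and write $\phi(u(t))=g(t)$. With norms taken in the variable $u$,
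$$dt=(\phi+q)\,du,\qquad G_x=\frac1x\int_u^{u+x}\phi,\qquad\int g\,dt=\|\phi\|_2^2+q\|\phi\|_1 .$$
Averaging increases neither norm. By the Cauchy–Schwarz inequality,
$$\int G_x\,dt\le\|\phi\|_2\|G_x\|_2+q\|G_x\|_1\le\int g\,dt .$$

The one-sided Hardy–Littlewood inequality [19] states that $\|G_*\|_2\le2\|\phi\|_2$. Since $|u(\Gamma)|\le|\Gamma|/q$,
$$\int_\Gamma G_*\,dt\le2\|\phi\|_2^2+2\|\phi\|_2\sqrt{q|\Gamma|}\le3\|\phi\|_2^2+q|\Gamma| .\qquad∎$$

### A.3 Proof of Lemma 3

Partition $[1,\infty)$ into finitely many bounded intervals $c$, with right endpoints $x_c$, and one unbounded interval denoted by $*$. For bounded $c$, put $\xi_c(t)=x_c\nu_t(c)$ and $G^c=G_{x_c}$. Put $\xi_*(t)=\int_*x\,\nu_t(dx)$ and $G^*=G_*$. For every class $c$ and every time $s$,
$$\int_cR^g(s,x)\,\nu_t(dx)\le\xi_c(t)\big(q+G^c(s)\big).\tag{4}$$
Take the bounded intervals short and the unbounded one far out. We can then choose numbers $\omega_c>\mathbb E\xi_c(1)$ with $\sum_{c\ne*}\omega_c+3\omega_*\le\omega$.

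For each class, run an auxiliary unit-speed queue under preemptive last-come-first-served. At time $t$ it receives one job of length $\xi_c(t)/\omega_c$. Let $\Gamma_{c,t}$ be the set of times at which that job is served. For fixed $c$ these sets are disjoint, and $\Gamma_{c,t}\subset[t,t+\tau_{c,t}]$, where
$$\tau_{c,t}=\min\{n\ge1:\ \xi_c(t)+\dots+\xi_c(t+n-1)\le n\omega_c\}.$$
This is the first weak descending ladder epoch of a random walk with negative mean. It has a finite mean [20], which does not depend on $t$.

The map $s\mapsto s+R^g(s,x)$ is increasing. Thus $R^g(t,x)\le\tau_{c,t}+R^g(s,x)$ for $s\in\Gamma_{c,t}$. Averaging (4) over this set gives
$$\int_cR^g(t,x)\,\nu_t(dx)\le C_A\tau_{c,t}+q\xi_c(t)+\omega_c\int_{\Gamma_{c,t}}G^c\,ds,$$
which also holds when $\xi_c(t)=0$. Sum over $c$ and $t\le H$, and apply Lemma 2. The claim follows with
$$Z_H=\sum_c\sum_{t\le H}\big(C_A\tau_{c,t}+2q\xi_c(t)\big),$$
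which does not depend on $g$. ∎

### A.4 Proof of Lemma 4

Call the systems without and with the added task *old* and *new*. Let $\tilde g$ be the new queue length and $T$ the completion time of the added task.

No original task has received more service in the new system than in the old one. This follows by induction over arrivals and departures: while it holds, every task in the old system is also in the new one, where it is served no faster. Call the difference in service the task's *deficit*.

The new system is busy throughout $[t,t+T]$. During that period, the deficits therefore sum to at most the service received by the added task, and so to at most $p$. Call a task *late* if it has left the old system but not the new one. Its remaining size equals its deficit.

Split $[t,t+T]$ into $\lceil2p\rceil\le3p$ intervals $[a,b]$ with $\int_a^bds/\tilde g\le1/2$. We claim that
$$\int_a^b\Big(\frac1{g+q}-\frac1{\tilde g}\Big)ds\le\frac{3p}q .\tag{5}$$
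Let $c$ be the first time in $[a,b]$ when the old system holds fewer than $q$ tasks that arrived by time $a$. Put $c=b$ if there is no such time.

If $c>a$, at least $q$ tasks stay in both systems throughout $[a,c)$. Each of their deficits grows by $\int_a^c(1/g-1/\tilde g)\,ds$. So $[a,c]$ contributes at most $p/q$ to (5).

At a time $s\in[c,b)$, late tasks are of three kinds.

- Fewer than $q$ arrived by time $a$ and were still in the old system at time $c$.
- At most $2p$ arrived after time $a$, because each of these has remaining size at least $1/2$.
- The others, $n(s)$ in number, were already late at time $c$. The service they receive after $c$ is $\int_c^b(n/\tilde g)\,ds\le p$.

Counting also the added task gives $\tilde g\le g+q+2p+n$. The integrand in (5) is thus at most $(2p+n)/(q\tilde g)$, and $[c,b]$ contributes at most $2p/q$. This proves (5).

Summing (5) and using $\int_t^{t+T}ds/\tilde g=p$ gives $\int_t^{t+T}ds/(g+q)\le p+9p^2/q$. ∎

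### A.5 Proof of Lemma 5

Fix a pair $(i,m)$ and abbreviate $p=p_{im}$, $h=h_m(t)$ and $h_w=h_m(t;w)$. As a function of the clock, $\int_0^p(p-w)h_w^2\,dw$ is locally Lipschitz with derivative $\int_0^p(h^2-h_w^2)\,dw$. We have $v_m'=1/h$ and $h^2-h_w^2=2h(h-h_w)-(h-h_w)^2$. Therefore
$$\frac{d}{dt}\,\frac12\int_0^p(p-w)h_w^2\,dw=ph-B_m(t,p)-\int_0^p\frac{(h-h_w)^2}{2h}\,dw .$$
Multiply by $\lambda_{im}$ and sum, using $\sum_i\lambda_{im}p_{im}=1$. This gives the identity.

For the bound, note that
$$Q_m(t)\le Q_m(s)+C_A(t-s+1)\qquad(s\le t).\tag{6}$$
Suppose $n=Q_m(t)\ge4C_A$. By (6), $h_m\ge n/2$ on $J=[t-n/(4C_A),\,t]$. The clock advances by at most $1/2$ on $J$, so $p_{im}-w\ge p_{im}/2$ there. Hence
$$\Psi(t)\ge\frac14\int_Jh_m^2\,dv_m=\frac14\int_Jh_m\,ds\ge\frac{n^2}{32C_A}.\qquad∎$$

### A.6 Proof of Lemma 6

For each $K$, choose $r_0\ge K^2$ so that $\psi(2Kr)\le r/K^2$ for all $r\ge r_0$. Consider any sequence of instances satisfying the hypotheses, with $K\to\infty$. It suffices to show that the left side of the conclusion is $o(r)$. The symbols $O$ and $o$ refer to this sequence and are uniform in the time variables.

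The *window* is the set of nonnegative times within $Kr$ of $t_0$. By (2) and regularity,
$$Y(t)\ge Y(s)-o(r)\qquad\text{for }s\le t\text{ in the window.}\tag{7}$$

**Step 1: Counting tasks.** A task of type $i$ that arrived in $(t-b_i(t),t]$ is present at time $t$, whichever server it chose. One that arrived earlier has $t_j+R_j^*\le t$, and we call it *overdue* if it is still present. Writing $V(t)$ for the overdue mass,
$$\sum_mh_m(t)=\sum_iA_i(t-b_i(t),t]+V(t)+O(1).\tag{8}$$

Let $I$ be a subinterval of the window such that all tasks present during $I$ arrived in the window. A task that is overdue during $I$ has $R_j^*\le2Kr$, so it is overdue for at most $r/K^2$ time units. The total mass of these tasks is $O(Kr)$. Thus
$$\int_IV\,dt=o(r^2).\tag{9}$$

If $t_0\le Kr$, the window starts at zero and we can take $I$ to be all of it. Regularity gives $A_i(t-b_i,t]\le\lambda_ib_i+r/K^2$. By (8), (9) and Lemma 5, $\Psi=o(r^2)$ on the window. Then $Q=o(r)$ and $Y=o(r)$, and the conclusion holds. From now on, assume $t_0>Kr$.

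**Step 2: Bounds of order $r$.** By (7), $W_m=O(r)$ on $[t_0-Kr,t_0]$. Suppose that the clock of server $m$ advances by at most $1/2$ during $[s,s']$. Tasks present at time $s$ receive at most $W_m(s)$ service in this period. Each later task receives no more service than it has left at time $s'$, because sizes are at least one. Hence
$$s'-s\le\int_s^{s'}(Q_m+1)\,dv_m\le W_m(s)+W_m(s')+\tfrac12 .$$
Before time $t_0$, each half unit of the clock within the window therefore takes time $O(r)$.

Let $\bar p=\max p_{im}$. For $s\in[t_0-3Kr/4,\,t_0]$, it follows that $B_m(s,\bar p)=O(r)$, and so $Q_m(s)\le C_A(B_m(s,\bar p)+1)=O(r)$. In particular, $\Psi(t_0-Kr/2)=O(r^2)$.

Put $I=[t_0-Kr/2,\,t_0+Kr]$. The time $t-B_m(t,\bar p)$ increases with $t$, so it lies in the window for all $t\in I$. We may thus use (9), and apply regularity to (8). Lemma 5 gives
$$\Psi(t)-\Psi(s)=-\int_s^tD\,dt'+o(r^2)\qquad\text{for }s\le t\text{ in }I.\tag{10}$$
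Consequently $\int_ID=O(r^2)$, and $\Psi=O(r^2)$ and $h_m=O(r)$ throughout $I$.

**Step 3: Quiet intervals.** Call $J\subset I$ *quiet* if $|J|\ge\sqrt Kr$ and $\int_JD=o(r^2)$. By (10), there is then a number $\theta\ge0$, of size $O(r)$, such that
$$\Psi=\beta\theta^2/4+o(r^2)\quad\text{on }J.\tag{11}$$
We claim that
$$Q_m(t)=\pi_m\theta+o(r),\qquad Y(t)=\beta\theta/2+o(r).\tag{12}$$
The first relation holds for $t\in J$ at distance at least $r$ from the ends of $J$. The second holds at distance at least $\sqrt Kr/2$.

By Markov's inequality, $D(t)=o(r)$ on $J$ outside a set of measure $o(r)$. Call these times *good*. At a good time, each pair with $\lambda_{im}>0$ satisfies
$$\int_0^{p_{im}}\big(h_m(t)-h_m(t;w)\big)^2dw=o(r^2),\qquad B_m(t,p_{im})=b_i(t)+o(r).$$
The first estimate gives $B_m(t,p_{im})=p_{im}h_m(t)+o(r)$. The pair is efficient, so $h_m(t)/\pi_m=b_i(t)/y_i+o(r)$.

By connectivity, there is one number $\theta'\ge0$ with $h_m(t)=\pi_m\theta'+o(r)$ for all $m$. Substituting into the definition of $\Psi$ gives $\Psi(t)=\beta\theta'^2/4+o(r^2)$, so $\theta'=\theta+o(r)$ by (11). Any time at distance at least $r$ from the ends has good times within $o(r)$ on both sides. Inequality (6) now gives the first relation in (12).

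For the second relation, pass to a subsequence on which either $\theta=o(r)$ or $\theta/r$ is bounded below by a positive constant. In the first case, $Y\le\bar pQ=o(r)$.

In the second case, all tasks present at time $t$ arrived within $O(r)$ of $t$. For an arrival at such a time $s$,
$$R_m(s,p_{im})=\theta\pi_mp_{im}+o(r)\quad\text{for every }m.$$
The tolerance $\psi$ is $o(r)$ at this scale, so the task chose an efficient server. Per unit mass, it contributes $(y_i-(t-s)/\theta)^++o(1)$ to $Y(t)$. Summing and using regularity,
$$Y(t)=\sum_i\int_0^{y_i}A_i(t-\theta z,t]\,dz+o(r)=\frac\theta2\sum_i\lambda_iy_i^2+o(r).$$
This proves (12).

**Step 4: A quiet interval contains $t_0$.** Each of $[t_0-Kr/2,\,t_0-Kr/4]$ and $[t_0+Kr/4,\,t_0+Kr/2]$ contains $\lfloor\sqrt K/4\rfloor$ nonoverlapping intervals of length $\sqrt Kr$. Since $\int_ID=O(r^2)$, each contains a quiet one. Let $t_-$ and $t_+$ be their midpoints. By (11) and (12),
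$$\Psi(t_\pm)=Y(t_\pm)^2/\beta+o(r^2).$$
Inequality (7) now gives $\Psi(t_+)\ge\Psi(t_-)-o(r^2)$. By (10), the whole interval $[t_-,t_+]$ is quiet.

Apply Step 3 to this interval. The second relation in (12) gives $\theta=2Y(t_0)/\beta+o(r)$. The first then gives $Q_m(t)=2\pi_mY(t_0)/\beta+o(r)$ on $[t_0,t_0+r/\delta]$. ∎

### A.7 Proof of Lemma 7

Suppose that $(s,r)$ is not $K$-regular for some $s\in[t,t+1]$, and let $n=\lceil r\rceil$. On an interval of length $\ell\le2Kr$, the mean amount of type $i$ differs from $\lambda_i\ell$ by at most $\lambda_i(1+2\epsilon Kr)$. This is at most $r/(2K^2)$ when $\epsilon$ is small and $r$ is large.

Some sum of consecutive variables $A_i$, indexed within $Kn+1$ of $t$, therefore differs from its mean by more than $r/(2K^2)$. There are $O(n^2)$ such sums, each with $O(n)$ bounded independent terms. By Hoeffding's inequality, this event has probability at most $Cn^2e^{-cn}$. Summing over $n\ge x$ and adjusting the constants proves the lemma. ∎
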